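# When Pre-Trends Bound Post-Trends: Robust Difference-in-Differences under Monotone Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust difference-in-differences methods assume that selection bias after treatment is limited by the biases before it. This paper derives such limits from a model of selection. Untreated outcomes depend on unrestricted fixed heterogeneity, additive permanent shocks, and latent stationary processes that are monotone and time-reversible, such as independent scalar diffusions. Outcomes and treatment are unknown monotone functions of the time-varying unobservables, in the same direction for all units. Treatment looks back at most $L$ periods on the stationary processes. I characterize exactly the bias paths that this model generates. The bias at date $t\ge1$ lies between the biases at dates $0$ and $-2L-t$, and without anticipation the resulting treatment effect bounds are sharp. With $T$ post-treatment periods and data reaching back to date $-2L-T$, bias set stability holds, flat pre-treatment biases imply parallel trends, and the relative magnitudes restriction holds with best constant $2L+1$. With any shorter baseline, all three can fail. Sharp bounds extend to bounded anticipation with one post-treatment period and to monotone staggered adoption. A separate bound for Markov dynamics requires no monotonicity.

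**Keywords:** Difference-in-differences; selection bias; Ashenfelter's dip; partial identification; time reversibility

## 1. Introduction

Difference-in-differences (DID) identifies the average treatment effect on the treated (ATT) when selection bias is constant over time and treatment is not anticipated. Researchers who doubt the first assumption, parallel trends (PT), often report bounds based on pre-trends. Ban, Kédagni, Chen and Denteh (arXiv:2211.06710, henceforth BKCD) assume *bias set stability*: the post-treatment bias belongs to the range of the pre-treatment biases. Rambachan and Roth (2023), following Manski and Pepper (2018), consider *relative magnitudes*: each later change in the bias is at most $\bar M$ times the largest earlier change.

Both restrictions are imposed directly on the bias. Neither says which behavior makes it true, how long the baseline must be, or what $\bar M$ should be. Consider workers who enter training after a spell of low earnings. They may respond to several past periods, and to components of earnings that the researcher cannot separate. BKCD suggest that bias set stability suits such settings. However, their sufficient conditions for period-indexed baselines work by making the post-treatment bias *equal* to one of the baseline biases.

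This paper makes four contributions. First, I characterize the bias paths produced by monotone selection on time-varying unobservables (Theorem 3.1). The latent dynamics may be nonlinear and unit-specific. Apart from additive permanent shocks, they must be stationary, monotone and time-reversible, and they must affect selection only during a window $[-L,0]$. Up to a constant, the possible bias paths are exactly the nonnegative combinations of two shapes: symmetric pulses centered in the window, and permanent steps taken before treatment.

Ghanem, Sant'Anna and Wüthrich (2022) show that PT holds for all rules based on pre-treatment unobservables only under a martingale condition; see also Marx, Tamer and Tang (2024). Theorem 3.1 describes what survives under mean reversion. Its closest predecessor is symmetric differencing around a single selection date in linear earnings models (Ashenfelter and Card, 1985; Heckman and Robb, 1985; Chabé-Ferret, 2015). That symmetry is lost once selection depends on a history. I show that inequalities replace it, and that no further restriction on the bias path holds.

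Second, under no anticipation, the sharp bounds on the ATT at date $t$ are the two DID estimands with baselines $0$ and $-2L-t$ (Proposition 3.1). For $T$ post-treatment periods, the model implies bias set stability exactly when the data reach back to date $-2L-T$. In that case the smallest valid $\bar M$ is $2L+1$ (Corollary 3.1).

Earlier bracketing results order the DID and lagged-outcome estimands, and locate the ATT when one of the competing identifying assumptions is correct (Angrist and Pischke, 2009; Ding and Li, 2019; Park and Sasaki, 2026). Here none of those assumptions need hold. Wang and Xu (2026) allow selection on fixed confounders and observed outcomes in a long linear panel. The present bounds allow selection on latent time-varying states and use only group means.

Third, I obtain sharp bounds when anticipation is bounded as in BKCD, for one post-treatment period (Proposition 4.1). I also obtain sharp bounds when units choose their adoption dates by monotone rules (Proposition 6.1).

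Fourth, I show that neither reversibility nor monotone selection can simply be dropped (Proposition 5.1). Under arbitrary selection on the latent history, a different bound holds for reversible continuous-time Markov dynamics with additive time effects and homoskedastic permanent shocks (Proposition 5.2). The share of an exponentially weighted outcome change that all confounders together can explain is at most a constant that tends to $1/4$. Omitted variable analyses treat such shares as sensitivity parameters (Oster, 2019; Wang, Sant'Anna, Chernozhukov and Cinelli, 2026).

Section 2 presents the model and Section 3 the main results. Sections 4–6 treat anticipation, weaker assumptions, and staggered adoption. Section 7 concludes, and Appendix A contains the proofs.

## 2. Setting

### 2.1. The baseline model

Outcomes are observed at dates $\mathcal T=\{-K,\dots,T\}$, where $K\ge0$ and $T\geq1$. A binary treatment $D$ occurs between dates 0 and 1, with $p\equiv\mathbb P(D=1)\in(0,1)$. The observed outcome is $Y_t=DY_t(1)+(1-D)Y_t(0)$, and all outcomes are integrable. Following BKCD, define

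$$\theta_t^{OLS}\equiv\mathbb E[Y_t\mid D=1]-\mathbb E[Y_t\mid D=0],\qquad \theta^{DID}_{t,s}\equiv\theta_t^{OLS}-\theta_s^{OLS},$$

$$SB_t\equiv\mathbb E[Y_t(0)\mid D=1]-\mathbb E[Y_t(0)\mid D=0]=\frac{\operatorname{Cov}(D,Y_t(0))}{p(1-p)}.$$

The difference $\theta_t^{OLS}-SB_t$ is the treatment effect $ATT_t$ for $t\ge1$ and the anticipation effect $AE_t$ for $t\le0$. The vector $(SB_t)_{t\in\mathcal T}$ is the *bias path*. As in BKCD, sharpness allows unrestricted real-valued counterfactual outcomes.

### 2.2. Outcome dynamics and selection

Each unit has an unobserved type $A$ of arbitrary dimension, a latent vector process $X$, and permanent shocks $\zeta_j$. Monotonicity is always coordinatewise.

**Assumption 2.1 (Outcome model).** With all terms integrable,

$$Y_t(0)=\eta_t+f(A,X_t)+\sum_{j=-K+1}^{t}\zeta_j, \tag{2.1}$$

where:

(i) $\mathbb E[\eta_t\mid D=1]-\mathbb E[\eta_t\mid D=0]$ does not depend on $t$;

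(ii) $f(A,\cdot)$ is nondecreasing;

(iii) given $A$, the $\zeta_j$ have mean zero and are independent of each other and of $X$.

The term $\eta_t$ collects everything that satisfies PT, including time effects. The model therefore nests PT. The permanent shocks may have different distributions at different dates.

A law is *associated* if any two bounded nondecreasing functions have nonnegative covariance under it. Every law on $\mathbb R$ is associated.

**Assumption 2.2 (Monotone reversible dynamics).** Given $A$, the process $X$ consists of finitely many independent stationary blocks. Each block is of one of two kinds.

(M) A time-reversible Markov process whose transition laws are associated and stochastically nondecreasing in the starting point. It is either real-valued, in discrete or continuous time, or vector-valued in continuous time.

(G) A Gaussian vector process for which every $\operatorname{Cov}(X^i_0,X^j_v)$ is a nonincreasing function of $|v|$.

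Every stationary regular scalar diffusion is of kind (M), whatever its drift and volatility. It is reversible with respect to its speed measure (Itô and McKean, 1965), and it is monotone because two continuous paths cannot cross without meeting. Birth-and-death processes and i.i.d. scalar shocks also qualify. Kind (G) includes non-Markov and long-memory processes. The law of each block may depend on $A$.

**Assumption 2.3 (Monotone selection).** For a known integer $L\ge0$ and a finite set $W\subset[-L,0]$,

$$D=h\big(A,(X_u)_{u\in W},(\zeta_j)_{j\le0}\big),$$

where $h$ is nondecreasing in every argument except $A$. Discrete-time blocks enter only at integer dates.

Selection on $A$ is unrestricted, and $A$ may include private costs, gains and random eligibility. The window does not restrict selection on past permanent shocks.

**Example 2.1.** Let $\eta_t$ be nonrandom. Assumption 2.3 holds if treatment is assigned when the average, the maximum, or the minimum of $Y_{-L}(0),\dots,Y_0(0)$ exceeds a type-specific threshold. With Markov blocks, it also holds if a unit sees its latent history at date 0 and enrolls when its expected future untreated outcome exceeds such a threshold.

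**Remark 2.1.** In Ashenfelter's dip, selection is negative, meaning that $h$ is nonincreasing. Then $1-D$ satisfies Assumption 2.3, so every inequality between biases below is reversed.

## 3. Allowing for selection on time-varying unobservables

This section first compares the dependence of treatment on the latent state at two dates. It then characterizes the bias paths and derives the identified set.

Write $s\succeq t$ if $|s-u|\le|t-u|$ for every $u\in[-L,0]$. This relation is reflexive and transitive. For $s<t$,

$$s\succeq t\iff s+t\ge0,\qquad t\succeq s\iff s+t\le-2L.$$

**Lemma 3.1 (Reflection).** *Let $X$ consist of finitely many independent stationary blocks of kinds (M) and (G), and let $W\subset[-L,0]$ be finite. For integers $s\succeq t$ and bounded nondecreasing functions $h$ and $f$,*

$$\mathbb E[h(X_W)f(X_s)]\ge\mathbb E[h(X_W)f(X_t)].$$

The proof is in Appendix A.1. In the Markov case, the past and the future are independent copies given the state at the midpoint of $s$ and $t$. The whole window lies on the side of $s$, so only $X_s$ remains correlated with selection. The tools are classical: association (Esary, Proschan and Walkup, 1967; Harris, 1977) and Gaussian comparison (Slepian, 1962). Related reflection inequalities for Ising models are due to Messager and Miracle-Solé (1977).

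**Definition 3.1.** A *pulse* is a function $t\mapsto\mathbf 1\{x\le t\le y\}$, for integers $x\le y$ with midpoint $(x+y)/2\in[-L,0]$. A *step* is a function $t\mapsto\mathbf 1\{t\ge x\}$, for an integer $x\le0$. Let $\mathcal C\subset\mathbb R^{\mathcal T}$ consist of all sums of a constant and a nonnegative combination of pulses and steps. Define $\mathcal C^\circ$ in the same way without steps.

**Theorem 3.1.** *Fix $K$, $L$, $T$ and $p$.*

*(i) A vector $b\in\mathbb R^{\mathcal T}$ is the bias path of some model satisfying Assumptions 2.1–2.3 if and only if $b\in\mathcal C$. In particular,*

$$SB_{-2L-t}\le SB_t\le SB_0\qquad\text{for }1\le t\le\min\{T,K-2L\}. \tag{3.1}$$

*(ii) Without permanent shocks, the set of bias paths is exactly $\mathcal C^\circ$, and*

$$\mathcal C^\circ=\{b:\ b_s\ge b_t\text{ whenever }s\succeq t\}.$$

*In both parts, every path is attained with $\eta_t$ constant over time.*

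The proof is in Appendix A.3. Restricting $X$ to diffusions would not tighten the result: models in which each unit has one Ornstein–Uhlenbeck process already generate dense subsets of these cones (Remark A.1).

**Proposition 3.1.** *Impose Assumptions 2.1–2.3 and $AE_s=0$ for all $s\le0$. The model is consistent with the observed distribution if and only if*

$$\theta_s^{OLS}\le\theta_r^{OLS}\qquad\text{for all }-K\le s<r\le0\text{ with }s+r\le-2L. \tag{3.2}$$

*In that case, for each $t\in\{1,\dots,T\}$,*

$$ATT_t\in\begin{cases}\big[\theta^{DID}_{t,0},\ \theta^{DID}_{t,-2L-t}\big]&\text{if }K\ge2L+t,\\[2pt] \big[\theta^{DID}_{t,0},\ \infty\big)&\text{if }K<2L+t.\end{cases}$$

*Without permanent shocks, the lower endpoint becomes $\max\{\theta^{DID}_{t,s}:\max(-t,-K)\le s\le0\}$. These bounds are sharp.*

The proof is in Appendix A.4. The date $-2L-t$ is the mirror image of $t$ about the start of the window. With $L=0$, $K\ge t$ and no permanent shocks, the bounds collapse to the symmetric DID estimand $\theta^{DID}_{t,-t}$.

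**Example 3.1.** Let $L=1$, and let the outcome gaps at dates $-4,\dots,0$ be $(0,1,3,6,4)$. Condition (3.2) holds. Bias set stability gives $SB_1\in[0,6]$, whereas the sharp set is $[1,4]$.

**Corollary 3.1.** *Suppose that Assumptions 2.1–2.3 hold, or that they hold with $h$ nonincreasing. If $K\ge2L+T$, then the following hold for $t=1,\dots,T$.*

*(i) Bias set stability: $\min_{s\le0}SB_s\le SB_t\le\max_{s\le0}SB_s$.*

*(ii) If $SB_s$ is constant over $s\le0$, then $SB_t=SB_0$.*

*(iii) Relative magnitudes:*

$$|SB_t-SB_{t-1}|\le(2L+1)\max_{-K<s\le0}|SB_s-SB_{s-1}|.$$

*The constant $2L+1$ is attained at $t=1$. If $K<2L+T$, there are models with constant pre-treatment biases in which $|SB_T-SB_0|$ is arbitrarily large.*

The proof is in Appendix A.4. Within this model, the common benchmark $\bar M=1$ is guaranteed only when $L=0$.

**Remark 3.1.** Any upper bound on the look-back period can serve as $L$. The three applications in BKCD have $(K,T)=(7,1)$, $(11,12)$ and $(18,12)$. The Colombian and German baselines are long enough for $L\le3$. The Uruguayan baseline is too short for its last month even with $L=0$. This calculation checks only the length of the baseline.

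**Remark 3.2.** The bounds with permanent shocks survive some irreversible dynamics, such as a sudden shock followed by a slow recovery. Add $\sum_{j=-L}^{t}\psi_j(t-j)\xi_j$ to (2.1), where each $\psi_j$ is nonnegative and nonincreasing. Given $A$, let the $\xi_j$ have mean zero and be independent of each other and of $(X,\zeta)$. Let $D$ also be nondecreasing in $\xi_{-L},\dots,\xi_0$. The added bias is zero before date $-L$, nonnegative, and nonincreasing from date 0 on. Hence (3.1) and (3.2) still hold.

## 4. Allowing for anticipation effects

Let $T=1$. I now replace no anticipation with the restriction proposed by BKCD.

**Assumption 4.1 (Bounded anticipation).** For a known $c\in(0,1)$, we have $|AE_s|\le c_s|ATT_1|$ for all $s\le0$, where $c_s\equiv c^{1-s}$.

**Proposition 4.1.** *Under Assumptions 2.1–2.3 and 4.1, the identified set for $ATT_1$ consists exactly of the values $\vartheta$ such that*

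$$\begin{aligned}
\vartheta+c|\vartheta|&\ge\theta^{DID}_{1,0},\\
\vartheta-c_s|\vartheta|&\le\theta^{DID}_{1,s}&&\text{for }-K\le s\le-2L-1,\\
(c_s+c_r)|\vartheta|&\ge\theta^{OLS}_s-\theta^{OLS}_r&&\text{for all pairs }(s,r)\text{ in (3.2)}.
\end{aligned}$$

The proof is in Appendix A.5. When $K\ge2L+1$, the first two lines define an interval inside the jointly robust bounds of BKCD. The third line separates anticipation from selection. Selection in this model cannot violate (3.2). A violation must therefore come from anticipation, which bounds $|ATT_1|$ away from zero.

## 5. Relaxing reversibility and monotonicity

### 5.1. The role of the assumptions

**Proposition 5.1.** *(i) Let $X$ be any real-valued stationary process, $Y_t(0)=f(X_t)$, and $D=h(X_0)$. Then $SB_1$ lies between $SB_{-1}$ and $SB_0$ for every bounded nondecreasing $f$ and every nondegenerate nondecreasing rule $h$ if and only if $(X_0,X_1)$ and $(X_1,X_0)$ have the same law.*

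*(ii) If the direction of monotonicity in Assumption 2.3 may depend on $A$, then every vector in $\mathbb R^{\mathcal T}$ is a bias path.*

The proof is in Appendix A.6. For a Markov chain, the condition in part (i) is time reversibility.

### 5.2. Bounds under arbitrary selection

By Proposition 5.1(ii), group means are uninformative without monotone selection. Panel variances can still be informative. Let $\mathcal F_0$ be generated by $A$ and the histories of $X$ and $\zeta$ through date 0.

**Assumption 5.1.** Model (2.1) and Assumption 2.1(iii) hold with square-integrable terms, nonrandom $\eta_t$, arbitrary $f$, and $\mathbb E\zeta_j^2$ constant in $j$. The process $(A,X_t)$ is stationary, Markov and reversible, and its one-period transition operator is positive semidefinite. Treatment is $\mathcal F_0$-measurable, and $Y_s=Y_s(0)$ for $s\le0$.

The state space is arbitrary. Positive semidefiniteness is automatic in continuous time, where the operator is the square of the half-period operator.

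For $1\le m\le K-1$, define

$$R\equiv\sum_{k=0}^m2^{-k}\big(Y_{1-k}(0)-Y_{-k}(0)\big),\qquad \theta^{EW}\equiv\sum_{k=0}^m2^{-k}\big(\theta^{OLS}_{1-k}-\theta^{OLS}_{-k}\big).$$

Thus $\theta^{EW}$ is a DID estimand with baseline weights $\frac12,\frac14,\dots,2^{-m},2^{-m}$.

**Proposition 5.2.** *Under Assumption 5.1, $\operatorname{Var}(R)$ is identified, and*

$$\begin{aligned}p(1-p)\big(\theta^{EW}-ATT_1\big)^2\le\operatorname{Var}\big(\mathbb E[R\mid\mathcal F_0]\big)&=\operatorname{Var}(R)-\tfrac12\operatorname{Var}(Y_0-Y_{-2})\\&\le\frac{1+2\cdot4^{-m}}{4+2\cdot4^{-m}}\operatorname{Var}(R).\end{aligned}$$

*The limiting share $1/4$ cannot be improved. In some model satisfying Assumption 5.1, $\mathcal F_0$ explains at least one quarter of the variance of $Y_1(0)-\varphi(Y_{-K},\dots,Y_0)$ for every square-integrable $\varphi$.*

The proof is in Appendix A.7. It uses the representation of autocovariances as variances of conditional means, familiar from Liu, Wong and Kong (1994). The extremal model is that of Muth (1960). The bound has no sensitivity parameter, but it scales with the dispersion of individual outcomes and can be wide.

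## 6. Extension to staggered adoption

Let the adoption date $G$ take each value in $\{1,\dots,T,\infty\}$ with positive probability. Write $Y_t(\infty)$ for the never-treated outcome. The target is $ATT_t\equiv\mathbb E[Y_t-Y_t(\infty)\mid G\le t]$.

**Assumption 6.1.** The outcome $Y_t(\infty)$ follows (2.1), Assumptions 2.1(ii)–(iii) and 2.2 hold, and $\mathbb E[\eta_t-\eta_0\mid G]$ does not depend on $G$. Each indicator $\mathbf 1\{G\le g\}$ satisfies Assumption 2.3 with window $[-L,g-1]$ and permanent shocks through date $g-1$. Finally, $\mathbb E[Y_t-Y_t(\infty)\mid G=g]=0$ for $t<g$.

For example, a unit may adopt just after a monotone index of its latent state first crosses a time-varying threshold, with monitoring starting at date $-L$. Membership in one cohort is then not monotone in the latent history, but adoption by date $g$ is.

For $1\le g\le T$ and $t\le g$, let $N_t^g\equiv\mathbb E[Y_t\mid G>g]$. Set $\bar\mu_t\equiv\mathbb EY_t$ for $t\le0$, and

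$$\bar\mu_t\equiv\mathbb EY_0+\sum_{g=1}^t\big(N^g_g-N^g_{g-1}\big)\qquad\text{for }t\ge1.$$

For $-K\le s<r\le g$ with $s+r\le-2L$, define

$$w(s,r,g)\equiv\bar\mu_r-\bar\mu_s-(N^g_r-N^g_s).$$

Let $\bar w_t$ be the minimum of these quantities over the triples with $r\ge t$, and let $\bar w_t=\infty$ if there are none.

**Proposition 6.1.** *Assumption 6.1 is consistent with the observed distribution if and only if every $w(s,r,g)$ is nonnegative. In that case, for $t=1,\dots,T$,*

$$\frac{\mathbb EY_t-\bar\mu_t}{\mathbb P(G\le t)}\le ATT_t\le\frac{\mathbb EY_t-\bar\mu_t+\bar w_t}{\mathbb P(G\le t)}.$$

*These bounds are sharp. The upper bound is finite if and only if $K\ge2L+t$.*

The proof is in Appendix A.8. The lower endpoint is the DID estimand that chains one-period comparisons with units not yet treated.

## 7. Conclusion

Under monotone selection and monotone reversible dynamics, extrapolation from pre-trends follows from the model. The look-back period of the assignment rule determines which baselines bound the bias, how much history is needed, and the relative magnitudes constant. The results do not cover selection on unit-specific trends or on advance knowledge of future shocks. The direction of selection must also be common to all units, except in Proposition 5.2.

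## Appendix A. Proofs

### A.1. A proof of Lemma 3.1

The claim is trivial when $s=t$. I first treat a single block.

**Step 1: Monotone chains.** Let $Z=(Z_1,\dots,Z_n)$ be a Markov chain started at $x$, whose transition laws are associated and stochastically nondecreasing. For bounded nondecreasing $\phi$ and $\psi$:

(a) $\mathbb E_x\phi(x,Z)$ is nondecreasing in $x$;

(b) $\operatorname{Cov}_x(\phi(x,Z),\psi(x,Z))\ge0$.

Both claims are trivial for $n=0$. Suppose that they hold for $n-1$. Then $\mathbb E[\phi\mid Z_1]$ is nondecreasing in $(x,Z_1)$, so monotonicity of the first transition gives (a). For (b), write

$$\operatorname{Cov}_x(\phi,\psi)=\mathbb E_x\operatorname{Cov}(\phi,\psi\mid Z_1)+\operatorname{Cov}_x\big(\mathbb E[\phi\mid Z_1],\mathbb E[\psi\mid Z_1]\big).$$

The first term is nonnegative by induction. The second is nonnegative because the law of $Z_1$ is associated.

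**Step 2: A block of kind (M).** Reversing time if necessary, assume that $s<t$ and $W\subset(-\infty,v]$, where $v=(s+t)/2$.

Suppose first that time is continuous or that $v$ is an integer. By the Markov property and reversibility, given $X_v$, the processes $(X_{v-u})_{u\ge0}$ and $(X_{v+u})_{u\ge0}$ are independent copies of the process started at $X_v$. Hence

$$\mathbb E[h(X_W)f(X_t)\mid X_v]=\mathbb E[h(X_W)\mid X_v]\,\mathbb E[f(X_s)\mid X_v].$$

Applying (b) to the backward process gives

$$\mathbb E\big[h(X_W)\{f(X_s)-f(X_t)\}\big]=\mathbb E\operatorname{Cov}\big(h(X_W),f(X_s)\mid X_v\big)\ge0.$$

In the remaining case, $X$ is scalar, time is discrete, and $s+t$ is odd. The integer dates in $W$ are at most $v-\frac12\le t-1$. The case just proved therefore compares $s$ with $t-1$, and it remains to compare $t-1$ with $t$.

For identically distributed real variables $Z,Z'$ and bounded nondecreasing $q,f$,

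$$\mathbb E[q(Z)f(Z')]\le\mathbb E[q(Z)f(Z)]. \tag{A.1}$$

Indeed, any two upper half-lines $I,J$ are nested, so $\mathbb P(Z\in I,Z'\in J)\le\mathbb P(Z\in I\cap J)$. Integrating over level sets gives (A.1).

By (a), $q(x)\equiv\mathbb E[h(X_W)\mid X_{t-1}=x]$ is nondecreasing. The Markov property and (A.1) give

$$\mathbb E[h(X_W)f(X_t)]=\mathbb E[q(X_{t-1})f(X_t)]\le\mathbb E[q(X_{t-1})f(X_{t-1})]=\mathbb E[h(X_W)f(X_{t-1})].$$

**Step 3: A block of kind (G).** Center $X$. Let $\Gamma^1$ and $\Gamma^0$ be independent and distributed as $(X_W,X_s)$ and $(X_W,X_t)$. Their covariance matrices $\Sigma^1$ and $\Sigma^0$ have the same two diagonal blocks. Since $s\succeq t$, the remaining entries of $\Sigma^1-\Sigma^0$ are nonnegative.

Let $F(z,x)=h(z)f(x)$. If $h$ and $f$ are smooth with bounded derivatives, Gaussian integration by parts gives

$$\mathbb EF(\Gamma^1)-\mathbb EF(\Gamma^0)=\frac12\int_0^1\sum_{i,j}(\Sigma^1-\Sigma^0)_{ij}\,\mathbb E\,\partial_{ij}F\big(\sqrt u\,\Gamma^1+\sqrt{1-u}\,\Gamma^0\big)\,du.$$

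Each derivative with a nonzero coefficient is a first derivative of $h$ times a first derivative of $f$. The right side is therefore nonnegative.

To remove smoothness, it suffices, by integration over level sets, to treat indicators of measurable upper sets $U\subset\mathbb R^n$. Choose a compact $C\subset U$ with almost the same probability. The set $C^+=C+\mathbb R^n_+$ is closed and contained in $U$. Let $\xi$ have a smooth density supported in $[0,1]^n$. The function $x\mapsto\mathbb P(x+\epsilon\xi\in C^+)$ is nondecreasing and smooth, with bounded derivatives. It converges pointwise to $\mathbf 1_{C^+}$ as $\epsilon\downarrow0$. The inequality passes to the limit.

**Step 4: Several blocks.** In the argument of $f$, move the blocks from date $s$ to date $t$ one at a time. Conditional on all other blocks, $h$ and $f$ are nondecreasing functions of the block being moved. By Step 2 or Step 3, no move increases the expectation. ∎

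### A.2. Three auxiliary lemmas

Call $b$ *isotone* if $b_s\ge b_t$ whenever $s\succeq t$.

**Lemma A.1.** *A vector belongs to $\mathcal C^\circ$ if and only if it is isotone.*

*Proof.* A pulse has the form $\mathbf 1\{|t-u|\le\rho\}$ with $u\in[-L,0]$, so it is isotone.

Conversely, an isotone $b$ is a constant plus a nonnegative combination of indicators of sets $U=\{t:b_t>z\}$. Each such $U$ contains $s$ whenever it contains $t$ and $s\succeq t$. It suffices to show that the indicator of each maximal run $\{x,\dots,y\}$ of consecutive dates in $U$ agrees on $\mathcal T$ with a pulse.

If $x>-K$, then $x-1\notin U$, so $x-1\succeq y$ fails and $x+y\le0$. If $y<T$, then $y+1\notin U$, so $y+1\succeq x$ fails and $x+y\ge-2L$.

Thus $x+y>0$ is possible only when $x=-K$, and in that case replace $x$ by $-y$. Likewise, $x+y<-2L$ is possible only when $y=T$, and in that case replace $y$ by $-2L-x$. Neither change affects the indicator on $\mathcal T$, and the result is a pulse. ∎

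**Lemma A.2.** *A vector $(\theta_s)_{-K\le s\le0}$ extends to some $b\in\mathcal C$ if and only if it satisfies the inequalities (3.2). In that case, for $t\ge1$, the possible values of $b_t$ are the real numbers in $[\theta_{-2L-t},\theta_0]$, where $\theta_s\equiv-\infty$ for $s<-K$. The same holds for $\mathcal C^\circ$, with upper endpoint $\min\{\theta_s:\max(-t,-K)\le s\le0\}$.*

*Proof.* Pulses are isotone. Steps are nondecreasing and are constant from date 0 on. Hence every $b\in\mathcal C$ satisfies

$$b_s\le b_r\quad(s<r,\ s+r\le-2L),\qquad b_t\le b_0\quad(t\ge1). \tag{A.2}$$

Together with Lemma A.1, this proves necessity for both cones.

Conversely, (3.2) says that $\theta$ is isotone on the pre-treatment dates. Let $s$ range over these dates, take any real $z\le\min_s\theta_s$, and define

$$\underline b_t=\max\big(\{z\}\cup\{\theta_s:t\succeq s\}\big),\qquad\overline b_t=\min\{\theta_s:s\succeq t\}.$$

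Both vectors extend $\theta$. By transitivity both are isotone, so they belong to $\mathcal C^\circ$.

Let $t\ge1$. If $K\ge2L+t$, then (3.2) gives $\underline b_t=\theta_{-2L-t}$. Otherwise $\underline b_t=z$, which can be arbitrarily negative. The value $\overline b_t$ is the stated upper endpoint for $\mathcal C^\circ$.

Finally, in a representation of $\overline b$, replace each pulse that has $y\ge0$ by the step with the same starting date. This leaves the pre-treatment coordinates unchanged and gives $b\in\mathcal C$ with $b_t=\theta_0$ for all $t\ge1$. Convexity supplies the intermediate values. ∎

**Lemma A.3.** *Let $G$ have support $\{1,\dots,J,\infty\}$, where $J\le T$. For each $g\le J$, let $\gamma^g$ be a nonnegative combination of pulses with midpoints in $[-L,g-1]$ and steps starting in $\{-K+1,\dots,g-1\}$. On an extension of the probability space, there are $(A,X,\zeta)$ and $f$ with these properties:*

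- *Assumptions 2.1(ii)–(iii) and 2.2 hold, and $\zeta=0$ if no steps are used.*
- *Each $\mathbf 1\{G\le g\}$ is a monotone rule with window $[-L,g-1]$ and permanent shocks through date $g-1$.*
- *The variable $U_t\equiv f(A,X_t)+\sum_{j\le t}\zeta_j$ satisfies $\operatorname{Cov}(\mathbf 1\{G\le g\},U_t)=\gamma^g_t$ for all $g\le J$ and $t\in\mathcal T$.*

*Proof.* I first realize one pulse or step. The aim is a monotone indicator $Q$ and a mean-zero $U_t$ such that $\mathbb E[QU_t]$ is any prescribed positive multiple of it.

For a step starting at $x$, let $\zeta_x=\pm\beta$ with equal probabilities, set the other components to zero, and take $Q=\mathbf 1\{\zeta_x>0\}$. Then $\mathbb E[QU_t]=(\beta/2)\mathbf 1\{t\ge x\}$.

For a pulse on $[x,y]$, put $u=(x+y)/2$ and $\rho=(y-x)/2$. With $B$ a two-sided Brownian motion, define

$$X^1_v=B_{v+1/4}-B_{v-1/4},\qquad X^2_v=B_{v+\rho+1/4}-B_{v-\rho-1/4}.$$

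Each covariance is the length of the overlap of two intervals. It is nonincreasing in the distance between their centers, so the block is of kind (G). At integer $t$,

$$\operatorname{Cov}(X^1_u,X^2_t)=\tfrac12\mathbf 1\{x\le t\le y\}.$$

Take $Q=\mathbf 1\{X^1_u>0\}$ and $U_t=\beta X^2_t$. Gaussian regression is linear, so $\mathbb E[QU_t]$ equals $\beta$ times a fixed positive multiple of the pulse.

Now create one type, of probability $\epsilon$, for each pulse or step in each $\gamma^g$. Within that type, set $G=g$ if $Q=1$, and set $G$ to the next support point otherwise. Choose $\beta$ so that $\epsilon\,\mathbb E[QU_t]$ equals the corresponding term of $\gamma^g$. For small $\epsilon$, the law of $G$ can be matched by adding types with $U=0$ and nonrandom $G$.

Every type has $\mathbb E[U_t\mid A]=0$. In a type attached to $g$, the indicator $\mathbf 1\{G\le g'\}$ is constant for $g'\ne g$. Hence the covariances are as claimed. Finally, on the original space, draw $(A,X,\zeta)$ from its conditional law given $G$ in this construction. ∎

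**Remark A.1.** A pulse can also be approximated with a standard Ornstein–Uhlenbeck process with autocorrelation $e^{-|v|}$. Take $Q=\mathbf 1\{X_u>n\}$ and $f(x)=\mathbf 1\{x>ne^{-\rho-1/2}\}$. As $n\to\infty$, we have $\mathbb Ef(X_t)\to0$, and $X_t/n\to e^{-|t-u|}$ in probability given $Q=1$. Thus $\operatorname{Cov}(Q,f(X_t))/\mathbb P(Q=1)$ converges to the pulse at integer dates. After $f$ is centered and rescaled, the rest of the construction applies unchanged.

### A.3. A proof of Theorem 3.1

**Validity.** By (2.1),

$$p(1-p)SB_t=\operatorname{Cov}(D,\eta_t)+\operatorname{Cov}(D,f(A,X_t))+\sum_{j=-K+1}^t\mathbb E[D\zeta_j].$$

The first term is constant in $t$.

For the second term, apply Lemma 3.1 conditionally on $(A,\zeta)$, with $f$ truncated at $\pm n$. Letting $n\to\infty$ shows that $\mathbb E[Df(A,X_t)]$ is isotone. Since $\mathbb Ef(A,X_t)$ is constant, Lemma A.1 places the second term in $\mathcal C^\circ$.

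For $j\ge1$, the shock $\zeta_j$ has mean zero given $(A,D)$, so $\mathbb E[D\zeta_j]=0$. For $j\le0$, condition on $A$, $X$ and the other shocks. Then $D$ is a nondecreasing function of the mean-zero variable $\zeta_j$, so $\mathbb E[D\zeta_j]\ge0$. The third term is therefore a nonnegative combination of steps.

Thus the bias path belongs to $\mathcal C$, and to $\mathcal C^\circ$ if $\zeta=0$. Inequality (3.1) follows from (A.2).

**Sharpness.** Write $b\in\mathcal C$ as a constant $a$ plus pulses and steps, absorbing into $a$ the steps that start at or before $-K$. Apply Lemma A.3 with $J=1$, $D=\mathbf 1\{G=1\}$ and $\gamma^1=p(1-p)(b-a)$. Then $Y_t(0)=aD+U_t$ satisfies Assumptions 2.1–2.3 and has bias path $b$. If $b\in\mathcal C^\circ$, no permanent shocks are needed. ∎

### A.4. Proofs of Proposition 3.1 and Corollary 3.1

**Validity of the bounds.** No anticipation gives $SB_s=\theta_s^{OLS}$ for $s\le0$. Since $ATT_t=\theta_t^{OLS}-SB_t$, Theorem 3.1 and Lemma A.2 give (3.2) and the bounds.

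**Sharpness of the bounds.** I show that every $b\in\mathcal C$ is compatible with every observed distribution under Assumptions 2.1–2.3. On the observed probability space, put $\tau_t=\theta_t^{OLS}-b_t$ and

$$Y_t(0)=Y_t-D\tau_t,\qquad Y_t(1)=Y_t(0)+\tau_t.$$

These potential outcomes reproduce the data and have bias path $b$. Construct $U_t$ as in Appendix A.3, and set $\eta_t=Y_t(0)-U_t$. The gap in $\eta_t$ between the groups is the constant $a$, so Assumptions 2.1–2.3 hold. If $b\in\mathcal C^\circ$, they hold with $\zeta=0$.

In this construction, $AE_s=\tau_s$ and $ATT_t=\tau_t$. No anticipation holds exactly when $b$ extends the observed pre-treatment gaps. Lemma A.2 completes the proof of Proposition 3.1. ∎

**The corollary.** By Remark 2.1, it suffices to treat nondecreasing $h$. Parts (i) and (ii) follow from (3.1).

For (iii), a pulse satisfies $b_{-2L-t}\le b_t\le b_{t-1}\le b_{1-t}$, because it is isotone. A step satisfies $b_{t-1}=b_t$ and $b_{-2L-t}\le b_{1-t}$. Hence every $b\in\mathcal C$ satisfies

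$$0\le b_{t-1}-b_t\le b_{1-t}-b_{-2L-t}.$$

The right side is a sum of $2L+1$ pre-treatment increments, which proves the inequality. The path $b_t=\sum_{x=-2L}^0\mathbf 1\{x\le t\le0\}$ belongs to $\mathcal C^\circ$. Its pre-treatment increments are 0 or 1, and $b_0-b_1=2L+1$.

If $K<2L+T$, the pulse on $[-2L-T+1,\,T-1]$ equals one at every observed pre-treatment date and zero at $T$. Every positive multiple of it is a bias path. ∎

### A.5. A proof of Proposition 4.1

For a candidate $\vartheta$, define

$$\ell_s=\theta_s^{OLS}-c_s|\vartheta|,\quad u_s=\theta_s^{OLS}+c_s|\vartheta|\quad(s\le0),\qquad\ell_1=u_1=\theta_1^{OLS}-\vartheta.$$

By Theorem 3.1 and the construction in Appendix A.4, $\vartheta$ is in the identified set if and only if some $b\in\mathcal C$ satisfies $\ell\le b\le u$.

Write $s\lhd r$ if $(s,r)=(1,0)$, or if $s<r\le1$ and $s+r\le-2L$. By Lemma A.2 and (A.2), with $T=1$, we have $b\in\mathcal C$ exactly when $b_s\le b_r$ for all $s\lhd r$.

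The relation $\lhd$ is transitive. If $s<r<q$ and $r+q\le-2L$, then $s+q\le-2L$. If $s\lhd1$, then $s\lhd0$. Finally, $0\lhd q$ never holds.

A feasible $b$ requires $\ell_s\le u_r$ for all $s\lhd r$. Conversely, under these inequalities, transitivity shows that

$$b_r=\max\{\ell_s:s=r\text{ or }s\lhd r\}$$

is feasible. The inequalities for the pairs $(1,0)$, $(s,1)$, and $(s,r)$ with $s<r\le0$ are the three lines of the proposition. ∎

### A.6. A proof of Proposition 5.1

(i) By (A.1), both $SB_1$ and $SB_{-1}$ are at most $SB_0$. The required property is therefore $SB_1\ge SB_{-1}$. By stationarity, this is

$$\mathbb E[h(X_0)f(X_1)]\ge\mathbb E[h(X_1)f(X_0)].$$

It holds with equality if the pair is exchangeable, and also if $h(X_0)$ is degenerate. Conversely, take $h=\mathbf 1_{(x,\infty)}$ and $f=\mathbf 1_{(y,\infty)}$, and then interchange $x$ and $y$. This gives $\mathbb P(X_0>x,X_1>y)=\mathbb P(X_1>x,X_0>y)$ for all $x,y$.

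(ii) In Lemma A.3, replacing $Q$ by $1-Q$ within a type reverses the sign of that type's contribution. Every vector in the linear span of $\mathcal C$ is therefore attainable. The span contains all steps. For $y\ge0$ it also contains

$$\mathbf 1\{t>y\}=\mathbf 1\{t\ge-y\}-\mathbf 1\{-y\le t\le y\}.$$

Hence it is $\mathbb R^{\mathcal T}$. ∎

### A.7. A proof of Proposition 5.2

**Validity of the bound.** Subtract the nonrandom $\eta_t$. Write $Z_t=f(A,X_t)$ and $\sigma^2=\mathbb E\zeta_j^2$, and let $P$ be the transition operator. It is a positive self-adjoint contraction. By the spectral theorem, there is a finite measure $\nu$ on $[0,1]$ with

$$\mathbb E[Z_0Z_j]=\int\lambda^{|j|}\,d\nu(\lambda),\qquad\mathbb E\big[(Pf(A,X_0))^2\big]=\int\lambda^2\,d\nu(\lambda).$$

The shocks $\zeta_j$ are uncorrelated with each other and with square-integrable functions of $(A,X)$. The first differences of $Y_t(0)$ are therefore covariance stationary. Hence $\operatorname{Var}(R)$ equals the variance of the observed variable $\sum_{k=0}^m2^{-k}(Y_{-k}-Y_{-k-1})$.

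Next, $R-\mathbb E[R\mid\mathcal F_0]=Z_1-Pf(A,X_0)+\zeta_1$. Its variance is

$$V\equiv\int(1-\lambda^2)\,d\nu+\sigma^2=\tfrac12\operatorname{Var}(Y_0-Y_{-2}).$$

This proves the equality in the proposition. The first inequality follows from the Cauchy–Schwarz inequality, since

$$p(1-p)(\theta^{EW}-ATT_1)=\operatorname{Cov}(D,R)=\operatorname{Cov}(D,\mathbb E[R\mid\mathcal F_0]).$$

For the last inequality, put $S_m=\sum_{k=0}^m4^{-k}$ and

$$\kappa=2S_m-S_{m-1}=\tfrac13\big(4+2\cdot4^{-m}\big),$$

so that $\kappa\ge S_m\ge S_{m-1}$. The differences $Z_t-Z_{t-1}$ have variance $\int2(1-\lambda)\,d\nu$. Their autocovariance at lag $j\ge1$ is $-\int\lambda^{j-1}(1-\lambda)^2\,d\nu\le0$. Discarding the lags $j\ge2$ gives

$$\begin{aligned}\operatorname{Var}(R)&\le\int\big\{2(1-\lambda)S_m-(1-\lambda)^2S_{m-1}\big\}\,d\nu+S_m\sigma^2\\&=\int(1-\lambda)(\kappa+\lambda S_{m-1})\,d\nu+S_m\sigma^2\ \le\ \kappa V.\end{aligned}$$

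Thus $\operatorname{Var}(R)-V\le(1-1/\kappa)\operatorname{Var}(R)$, as claimed.

**Optimality of the share.** Let $f(A,X_t)=A+X_t$, with $A\sim N(0,2)$, $X_t\sim N(0,2)$ and $\zeta_j\sim N(0,1)$, all independent. Assumption 5.1 holds because $P$ is an orthogonal projection.

The level $A+\sum_{j\le t}\zeta_j$ has variance 2 before the first observation. An observation reduces its conditional variance to 1, and the next shock restores it to 2. By induction, $\operatorname{Var}(Y_1(0)\mid Y_{-K},\dots,Y_0)=4$. Hence every residual $Y_1(0)-\varphi$ has variance at least 4. Its variance given $\mathcal F_0$ is 3, so the explained share is at least $1/4$. ∎

### A.8. A proof of Proposition 6.1

**Validity of the bounds.** Let $\mu_t=\mathbb EY_t(\infty)$. No anticipation gives $\mu_t=\bar\mu_t$ for $t\le0$, and

$$ATT_t=\frac{\mathbb EY_t-\mu_t}{\mathbb P(G\le t)}\qquad\text{for }t\ge1.$$

The bias path of the indicator $\mathbf 1\{G\le g\}$ is a positive multiple of

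$$b^g_t\equiv\mu_t-\mathbb E[Y_t(\infty)\mid G>g],$$

which equals $\mu_t-N^g_t$ for $t\le g$. Apply Theorem 3.1 with time origin $g-1$ and window length $L+g-1$. In the original dates, (A.2) gives

$$b^g_g\le b^g_{g-1},\qquad b^g_s\le b^g_r\quad(s<r\le g,\ s+r\le-2L). \tag{A.3}$$

Put $e_t=\bar\mu_t-\mu_t$, so that $e_t=0$ for $t\le0$. Every date $s$ in (A.3) is negative. Hence (A.3), taken over all $g$, is equivalent to

$$0\le e_1\le\dots\le e_T,\qquad e_r\le w(s,r,g)\ \text{ for every triple}. \tag{A.4}$$

This system is feasible if and only if every $w(s,r,g)$ is nonnegative. It implies $0\le e_t\le\bar w_t$, which gives the bounds. A triple with $r\ge t$ exists if and only if $-K+t\le-2L$.

**Sharpness of the bounds.** Suppose that every $w(s,r,g)$ is nonnegative. For any finite $z\in[0,\bar w_t]$, the vector $e_r=z\mathbf 1\{r\ge t\}$ solves (A.4). It therefore suffices to realize an arbitrary solution $e$. Set $\mu=\bar\mu-e$.

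By (A.3) and Lemma A.2, applied with time origin $g-1$, the vector $(\mu_r-N^g_r)_{r\le g}$ is a constant $a^g$ plus pulses and steps for the window $[-L,g-1]$. Absorb into $a^g$ the steps that start at or before $-K$. The same combination defines $b^g_r$ for all $r\in\mathcal T$.

Put $n^0_r=\mu_r$ and $n^g_r=\mu_r-b^g_r$ for $g\geq1$. Let $Y_r(\infty)=Y_r$ on $\{G>r\}$. On $\{G=g\}$ with $g\le r$, let

$$Y_r(\infty)=\frac{\mathbb P(G>g-1)\,n^{g-1}_r-\mathbb P(G>g)\,n^g_r}{\mathbb P(G=g)}.$$

This completion leaves the data unchanged and satisfies no anticipation. The identity $\mathbb E[Y_r(\infty)\mid G>g]=n^g_r$ holds directly for $g\ge\max(r,0)$, and by downward induction for $0\le g<r$. Consequently $\mathbb EY_r(\infty)=\mu_r$, and

$$\operatorname{Cov}\big(\mathbf 1\{G\le g\},Y_r(\infty)\big)=\mathbb P(G>g)\,b^g_r.$$

Apply Lemma A.3 with $J=T$ and $\gamma^g=\mathbb P(G>g)(b^g-a^g)$. Set $\eta_r=Y_r(\infty)-U_r$. Then $\eta_r-\eta_0$ is uncorrelated with every $\mathbf 1\{G\le g\}$, so its conditional mean does not depend on $G$. Assumption 6.1 holds, and the prescribed treatment effects are attained. ∎
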